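# Diverse Stochastic Contexts Replace $\log T$ by $K\log\frac1{\rho d}$: Minimax Regret in Contextual Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax regret of $K$-armed contextual linear bandits in dimension $d$ when the contexts are centered, independent across arms, and have covariance at least $\rho I$. Ghosh and Sankararaman (2022) claimed instance-independent polylogarithmic regret in this model and asked for a lower bound. Let $\Lambda=\min\{\log T,\,K\log\frac1{\rho d}\}$. If the context laws may vary with time but do not react to the past, we prove that the minimax regret is $\Theta(\sqrt{dT\Lambda\min\{d,\log K\}})$, once $T$ exceeds a fixed power of $1/\rho$. If the laws may react to the past and $K\le d$, it is $K^{1/4}\sqrt{dT\Lambda}$ up to a factor $O(\log^{1/4}K)$. The polylogarithmic claim is therefore false. The stochastic assumptions gain only a constant factor when $K\ge\log T$. For long horizons they remove the $\log T$ of adversarial contexts, but a power of $K$ takes its place. The lower bounds use an environment that repeatedly shifts the parameter. The upper bounds use a determinant inequality that holds for every way of choosing arms.

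## 1 INTRODUCTION

In a contextual linear bandit, a learner sees $K$ vectors in $\mathbb R^d$ in each of $T$ rounds. It picks one and observes a noisy inner product of that vector with an unknown parameter $\theta^*$. If an adversary fixes the vectors in advance, the minimax regret is $\sqrt{dT\log T\log K}$ up to iterated logarithms (Li, Wang and Zhou, 2019). If the adversary can react to the past, a factor $K^{1/4}$ appears (Jin, 2026).

Work on clustering and model selection often assumes instead that the contexts are random and diverse (Gentile et al., 2014; Chatterji et al., 2020). Ghosh and Sankararaman (2022) take them to be centered and independent across arms, with covariance at least $\rho I$. They state that these conditions allow regret $(d/\rho)^{3/2}\,\mathsf{polylog}(T)$ on every instance. Their algorithm subtracts successive estimates of $\theta^*$ from the rewards, so that each epoch faces a parameter of smaller norm. They leave a lower bound as an open problem. We settle the following question:

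> *By exactly what factor do these assumptions reduce the minimax regret?*

For laws fixed in advance, the factor is of order $\sqrt{\log T/\Lambda}$, where

$$\Lambda=\min\Big\{\log T,\ K\log\frac{1}{\rho d}\Big\}.$$

One might expect that well-conditioned contexts, with $\rho\asymp1/d$, simply remove the $\log T$ and leave $\sqrt{dT\log K}$. In fact they leave $\sqrt{dTK\log K}$ when $\log K\le d$. The regret thus grows polynomially in the number of arms, even though all arms share one parameter and all contexts are independent.

The reason is that all the diversity can be carried by contexts that no learner wants to play. Such a context is forced on the learner only when all $K$ arms draw one, which has probability about $(\rho d)^K$. This leaves room for about $K\log\frac1{\rho d}$ scales of uncertainty. At each scale the environment subtracts an estimate of $\theta^*$ and poses a fresh problem about the remainder. Shifting, which was proposed as a way to lower the regret, is what produces the hardest instances.

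### 1.1 Our Contributions

#### 1.1.1 Lower bounds

We prove lower bounds for both readings of the model: laws fixed in advance, and laws that depend on the past. The hard instances satisfy every assumption of Ghosh and Sankararaman, including the coordinate-wise bound and the variance condition.

#### 1.1.2 Algorithmic

We give an algorithm for each reading. The first matches its lower bound up to a universal constant. The second matches in $T$, $d$ and $\rho$, and leaves a gap of $\log^{1/4}K$.

#### 1.1.3 Technical novelty

A bound on the smallest eigenvalue of the Gram matrix would lead to $K\log\frac1\rho$, which is too large by a factor $\log d$ when $\rho\asymp1/d$. We control the determinant instead (Lemma 6.1), for every selection rule and with no burn-in. For the lower bounds, we develop a context law that is centered and diverse, yet cancels a prescribed estimate of $\theta^*$.

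## 2 RELATED WORK

**Adversarial Contexts:** Layered elimination is due to Auer (2002) and Chu et al. (2011). Li, Wang and Zhou (2019) added variable confidence levels. For $K\le2^{d/2}$ they proved the lower bound $\Omega(\sqrt{dT\log K\log(T/d)})$, using contexts of geometrically growing size. We use both ideas.

For adaptive contexts with $K\le d$ and $T\ge d^2$, Jin (2026) proved the bounds $\Omega(K^{1/4}\sqrt{dT})$ and $O(K^{1/4}\sqrt{dT}\log^{3/4}T)$. We borrow three ideas from that paper: planting a direction correlated with a Gaussian posterior error, running exponential weights over corrected predictors, and charging a bonus to the arm actually played. Neither paper imposes a covariance condition. Their lower bounds do not apply to our model, and their upper bounds are not $O(\sqrt T)$ for fixed $d$ and $K$.

**Stochastic Contexts:** Han et al. (2020) proved a lower bound of order $\sqrt{dT}$ with i.i.d. Gaussian contexts. So it was already known that randomness alone does not remove $\sqrt T$. Our contribution is the full rate, and in particular the term $K\log\frac1{\rho d}$. Polylogarithmic regret is known under margin or anti-concentration conditions (Bastani et al., 2021; Kim and Oh, 2024), which are not assumed here. Gentile et al. (2014) assume i.i.d. contexts with a stronger concentration property than (A3) below, and our theorems do not address that smaller class.

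## 3 PROBLEM SETUP

In round $t$ the learner sees $\beta_{1,t},\dots,\beta_{K,t}\in\mathbb R^d$ and picks an arm $B_t$. Write $X_t=\beta_{B_t,t}$. The reward is $y_t=\langle X_t,\theta^*\rangle+\xi_t$, where $\|\theta^*\|\le1$ and $\xi_t\sim N(0,1)$ is independent of everything before it. The letters $c,C$ denote positive universal constants.

**Stochastic Assumptions:** We use those of Ghosh and Sankararaman (2022), writing $\rho$ for their $\rho_{\min}$. Conditionally on the past contexts, actions and rewards:

* **(A1)** the $K$ contexts are independent and lie in $[-1/\sqrt d,1/\sqrt d]^d$;
* **(A2)** $\mathbb E\beta_{i,t}=0$ and $\mathbb E\beta_{i,t}\beta_{i,t}^\top\succeq\rho I$;
* **(A3)** $\operatorname{Var}(\langle y,\beta_{i,t}\rangle^2)\le4\rho$ for every unit vector $y$.

An *instance* consists of $\theta^*$ and the conditional laws, which may change with time. The learner knows $T$ and $\rho$ but not the instance. An instance is *oblivious* if its laws do not depend on the past. General instances are called *adaptive*. Ghosh and Sankararaman state the moment conditions conditionally, and also describe the contexts as independent of the past, so we treat both classes.

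**Example:** The uniform law on the cube satisfies (A1)–(A3) with $\rho=1/(3d)$. No law on the cube has $\rho>1/d$. We assume $0<\rho\le1/(3d)$ throughout.

**Performance Metric:** The regret is

$$R(T)=\sum_{t=1}^T\max_{i\in[K]}\langle\beta_{i,t}-X_t,\theta^*\rangle .$$

Let $\mathfrak R_{\rm obl}$ and $\mathfrak R_{\rm ad}$ be the infimum over learners of the supremum of $\mathbb ER(T)$ over oblivious and adaptive instances, respectively. We abbreviate

$$\kappa=\min\{d,\log K\},\qquad \Gamma=d\Lambda,\qquad q=(\rho d/e)^K .$$

## 4 Shifted Instances and Matching Algorithms

### 4.1 The shifted context law

Put $D=d-1$, $\gamma=1/(2\sqrt d)$, $p=3\rho d/2\le1/2$ and $\bar x=\frac{5p}{6(1-p)}$. We use parameters and contexts of the form

$$\theta^*=(\tfrac12,\sqrt d\,u),\qquad \beta=(x_0,x')/\sqrt d,\qquad u,x'\in\mathbb R^D .$$

The mean reward is then $\gamma x_0+\langle x',u\rangle$.

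Fix a *center* $m\in\mathbb R^D$ and a symmetric random vector $Y\in[-1,1]^D$, called the *probe*. Let $\sigma$ be uniform on $\{\pm1\}^D$. Each arm draws its context independently as follows.

| Type | Probability | $(x_0,x')$ | Mean reward |
|---|---|---|---|
| regular | $1-p$ | $(\bar x-\langle Y,m\rangle/\gamma,\ Y)$ | $\gamma\bar x+\langle Y,u-m\rangle$ |
| decoy | $p$ | $(-5/6,\ \sigma)$ | $-5\gamma/6+\langle\sigma,u\rangle$ |

The decoys supply the covariance. The regular arms pose a bandit problem with the shifted parameter $u-m$.

**Lemma 4.1.** *Let $d\ge4$ and $\|m\|_1\le\gamma/6$. If $\mathbb E\langle y,Y\rangle^4\le pd/12$ for all unit vectors $y$, then this law satisfies (A1)–(A3).*

The proof is in Appendix A.

### 4.2 The algorithms

Both algorithms break ties by smallest index. The first is a layered elimination scheme. Its new feature is a random label, which gives every layer a fixed share of the rounds.

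**Algorithm 1 (oblivious instances).** Keep layers $j=0,\dots,J$, where $J=\lceil\log_2T\rceil$. Layer $j$ stores samples, from which it forms $V_j=I+\sum XX^\top$ and $\hat\theta_j=V_j^{-1}\sum Xy$. Put

$$b_{t,j}=2^j\sqrt{\Gamma/t},\qquad \alpha_j=1+2\sqrt\kappa+2\sqrt j .$$

In round $t$:

1. Draw label $j\in\{0,\dots,J\}$ with probability $4^{-j-1}$. With the remaining probability, which is at least $2/3$, draw no label.
2. Set $\mathcal A=[K]$. For $j=J,J-1,\dots,0$:
   * If $j$ is the label, or some $i\in\mathcal A$ has *width* $\|\beta_{i,t}\|_{V_j^{-1}}>b_{t,j}$, *stop* and play the arm of largest width in $\mathcal A$.
   * Otherwise delete the arms whose estimate $\langle\beta_{i,t},\hat\theta_j\rangle$ is more than $2\alpha_jb_{t,j}$ below the largest estimate in $\mathcal A$.
3. After a stop, store the sample in the labelled layer, or in the stopping layer if there is no label. If there was no stop, play the first arm of $\mathcal A$ and store nothing.

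The second algorithm runs exponential weights, as in EXP4 (Auer et al., 2002), over a population of predictors. At random times the predictors guess the best arm and take a perceptron step. It does not run in polynomial time.

**Algorithm 2 (adaptive instances).** Let $Q=K\log K$. Play arbitrarily in round 1, and then work in blocks $(n,\min\{2n,T\}]$ for $n=1,2,4,\dots$ If $n<4\Gamma\sqrt Q$, play arbitrarily in the block. Otherwise set

$$r=\frac{\Gamma}{n\sqrt Q},\qquad s=\frac1{\sqrt r},\qquad\eta=\sqrt{\frac{r\log K}{K}},\qquad\lambda=1+\frac{nq}{2d}.$$

From $G=\sum_{t\le n}X_tX_t^\top$ form $V=I+G$, $H=\lambda I+G$ and $U=VH^{-1}V$. Let $\phi_0$ be the projection of $V^{-1}\sum_{t\le n}X_ty_t$ onto the unit ball in the norm $\|\cdot\|_U$. Start with $W=I+U$ and a single *particle* $\phi_0$ of weight 1. In each round of the block, dropping the index $t$:

1. Put $\omega_i=\|\beta_i\|^2_{W^{-1}}$ and $b_i=\min\{2,2s\omega_i\}$. Particle $\phi$ recommends $a(\phi)=\arg\max_i(\langle\beta_i,\phi\rangle+s\omega_i)$.
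2. Let $P_i$ be the fraction of the weight that recommends $i$. Draw $B$ from $\tilde P_i=(1-\eta K)P_i+\eta$, and observe $y$.
3. Multiply the weight of each particle that recommended $B$ by $\exp(\eta(y+b_B)/\tilde P_B)$.
4. Toss one coin of bias $r$. On heads, replace each $\phi$ by the $K$ children $\phi+sW^{-1}(\beta_i-\beta_{a(\phi)})$, $i\in[K]$, which share its weight equally.
5. Set $W\leftarrow W+XX^\top$, and then $\phi\leftarrow\phi+W^{-1}X(y-\langle X,\phi\rangle)$ for every particle.

## 5 Minimax Regret Guarantees

There is a universal constant $C_0$ for which the following two theorems hold.

**Theorem 5.1.** *Let $d\ge4$, $K\ge2$, $0<\rho\le1/(3d)$ and $T\ge\rho^{-C_0}$. Then*

$$c\sqrt{dT\kappa\Lambda}\ \le\ \mathfrak R_{\rm obl}\ \le\ C\sqrt{dT\kappa\Lambda}.$$

**Theorem 5.2.** *If in addition $K\le d$, then*

$$c\,K^{1/4}\sqrt{dT\Lambda}\ \le\ \mathfrak R_{\rm ad}\ \le\ C\,(K\log K)^{1/4}\sqrt{dT\Lambda}.$$

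The proofs are in Appendices A–E. The upper bounds are attained by Algorithms 1 and 2, and hold for all $K\ge2$ and $T\ge3$.

**Remark 5.3.** With $\Lambda$ replaced by $\log T$ and $q$ by $0$, the upper bound proofs need only $\|\beta_{i,t}\|\le1$ in place of (A1)–(A3). So the stochastic assumptions gain only a constant factor for oblivious instances when $K\log\frac1{\rho d}\ge\log T$. In general they gain a factor of order $\sqrt{\log T/\Lambda}$ over the adversarial rate.

**Remark 5.4.** Theorem 5.1 contradicts the main theorem of Ghosh and Sankararaman (2022). Take $K=2$, $d=\lceil\log^3T\rceil$, $\rho=1/(3d)$ and failure probability of order $1/T$. Their theorem would give $\mathbb ER(T)\le\mathsf{polylog}(T)$. The contradiction persists for i.i.d. contexts with a known law, since Appendix B with a single epoch gives $c\sqrt{dT\kappa}$. One invalid step is in their Appendix D, which bounds $\mathbb P(|\langle\theta^*,\beta_1-\beta_2\rangle|\le a)$ from above by $\mathbb P(\|\beta_1-\beta_2\|\le a)$. Cauchy–Schwarz gives the reverse inequality.

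### 5.1 Special Case: The Diversity of the Uniform Law

**Corollary 5.5.** *Let $\rho=1/(3d)$, $d\ge4$, $2\le K\le d$ and $T\ge\max\{(3d)^{C_0},3^K\}$. Then*

$$\mathfrak R_{\rm obl}=\Theta\big(\sqrt{dTK\log K}\big),\qquad cK^{3/4}\sqrt{dT}\le\mathfrak R_{\rm ad}\le CK^{3/4}(\log K)^{1/4}\sqrt{dT}.$$

### 5.2 Proof Sketch

*Regret in one epoch:* An epoch of $n$ rounds with probes $z\sigma$ costs about $\sqrt{dn\kappa}$ if the coordinates of $u-m$ have variance about $1/(nz^2)$.

*Subsequent epochs:* The environment moves $m$ closer to $u$ and doubles $z$. All earlier regular pulls together are then worth only a fraction of the new epoch, so the same cost is paid again. With $L$ epochs the regret is about $\sqrt{dT\kappa L}$.

*Choice of $L$:* The learner is forced to pull about $Tp^K$ decoys, and can afford at most $T^{0.8}$ others. These pulls must not resolve the first epoch, where $z^2\approx p4^{-L}$. This allows $L\asymp\Lambda$.

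*Adaptive laws:* The probes come from a pool of about $d$ directions, of which a fraction $1/K$ is correlated with $u-m$. An epoch costs about $\sqrt{dn}$ and uses up only a fraction $K^{-1/2}$ of the posterior variance. So there is room for about $\sqrt K\Lambda$ epochs.

*Upper bounds:* Both algorithms pay for the growth of the log-determinant of a Gram matrix. Between times $n$ and $2n$, its expected growth is $O(d\Lambda)$, as we show next.

## 6 Volume of the Gram Matrix

**Lemma 6.1.** *Let $V_0=I$ and $V_t=V_{t-1}+\chi_tX_tX_t^\top$, where $X_t$ is any one of the contexts of round $t$ and $\chi_t\in\{0,1\}$. Suppose that $\chi_t=1$ with probability at least $\pi$, given the past and the current contexts. Under (A1) and (A2),*

$$\mathbb E\log\det V_n\ \ge\ d\log\Big(1+\frac{n\pi q}{2d}\Big).$$

*Proof.* Condition on the past. Let $1\le\lambda_1\le\dots\le\lambda_d$ be the eigenvalues of $V_{t-1}$, and let $\Pi_k$ project onto the first $k$ eigenvectors. Put $\omega=\min_i\|\beta_{i,t}\|^2_{V_{t-1}^{-1}}\le1$.

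The minimum of numbers in $[0,1]$ is at least their product. By independence, for every $k$,

$$\mathbb E\omega\ \ge\ \frac1{\lambda_k}\prod_{i=1}^K\mathbb E\|\Pi_k\beta_{i,t}\|^2\ \ge\ \frac{(\rho k)^K}{\lambda_k}.$$

Write $F_t=(\det V_t)^{-1/d}$. Taking the geometric mean over $k$ and using $d!\ge(d/e)^d$ gives $\mathbb E\omega\ge qF_{t-1}$. Also

$$F_t\le F_{t-1}(1+\chi_t\omega)^{-1/d}\le F_{t-1}\Big(1-\frac{\chi_t\omega}{2d}\Big).$$

By Jensen's inequality, the unconditional means $f_t=\mathbb EF_t$ satisfy $f_t\le f_{t-1}-\frac{\pi q}{2d}f_{t-1}^2$. Hence $1/f_t\ge1/f_{t-1}+\frac{\pi q}{2d}$, with $f_0=1$. Finally, $\mathbb E\log\det V_n\ge d\log(1/f_n)$ by Jensen's inequality again. ∎

We use the lemma together with the following bound, valid for $n\le T$ and $0<\pi\le1$:

$$d\log\frac{2+2n/d}{1+n\pi q/(2d)}\ \le\ d\log\min\Big\{2+2T,\frac4{\pi q}\Big\}\ \le\ C\,\Gamma\Big(1+\log\frac1\pi\Big). \tag{1}$$

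## 7 Conclusion and Future work

Centered, independent and diverse contexts replace the factor $\log T$ in the squared minimax regret by $\min\{\log T,K\log\frac1{\rho d}\}$. For oblivious laws this is sharp up to constants. For adaptive laws we have not closed the gap of $\log^{1/4}K$, and we have not determined the rate for $K>d$. It would also be useful to attain these rates without knowing $\rho$.

---

# Supplementary Material

We use the following standard facts (see Vershynin, 2018).

* **(F1)** If $w\sim N(0,vI)$ and $x_1,\dots,x_k$ are pairwise at distance at least $\delta$, then $\mathbb E\max_i\langle x_i,w\rangle\ge c\delta\sqrt{v\log k}$ (Sudakov).
* **(F2)** A 1-Lipschitz function of a standard Gaussian vector exceeds its mean by $a$ with probability at most $e^{-a^2/2}$.
* **(F3)** A $k\times D$ matrix of independent uniform signs has expected operator norm at most $C(\sqrt k+\sqrt D)$.
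* **(F4)** The largest absolute value of $K$ centered 1-sub-Gaussian variables has mean at most $\sqrt{2\log 2K}$.

## A Preparation for the Lower Bounds

### A.1 Proof of Lemma 4.1

Write $x=(x_0,x')$. Since $\bar x\le5/6$ and $|\langle Y,m\rangle|\le\gamma/6$, we have $x\in[-1,1]^d$. The mean is zero because $Y$ and $\sigma$ are symmetric and $(1-p)\bar x=5p/6$. The decoys alone give

$$\mathbb Exx^\top\succeq p\operatorname{diag}(25/36,I)\succeq\tfrac23pI=\rho d\,I .$$

For (A3), take a unit vector $y=(y_0,y')$. Decoys contribute at most $3p$ to $\mathbb E\langle y,x\rangle^4$, by the fourth moment of a Rademacher sum. For a regular context,

$$\langle y,x\rangle=y_0\bar x+\langle y'-y_0m/\gamma,Y\rangle,\qquad\|y'-y_0m/\gamma\|^2\le37/36 .$$

So regular contexts contribute at most $8(1-p)\bar x^4+9\cdot pd/12\le4p+3pd/4$. For $d\ge4$ the total is at most $8pd/3=4\rho d^2$. Hence $\mathbb E\langle y,\beta\rangle^4\le4\rho$. ∎

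### A.2 The number of scales

We have $T\ge\rho^{-C_0}\ge12^{C_0}$ and $d,1/p\le1/\rho$. By taking $C_0$ large, we may assume that each product of constants and fixed powers of $d$, $1/p$ and $\log T$ occurring below is at most $T^{0.01}$. Set

$$L=\Big\lceil\tfrac1{100}\min\{(K-1)\log(1/p),\ \log T\}\Big\rceil .$$

Then

$$L\ge c\Lambda,\qquad e^{3(L-1)}\le\min\{p^{-0.03(K-1)},\,T^{0.03}\}. \tag{2}$$

### A.3 Gaussian priors

Fix a learner. Both constructions draw $u\sim N(0,v_1I)$ with $v_1\le T^{-0.9}$. They use the law of Section 4.1, with probes satisfying the fourth-moment condition of Lemma 4.1. Every center $m_\ell$ is a term of a martingale of conditional expectations of $u$.

These environments can violate the norm constraints, in which case we let the learner act arbitrarily. We now show that this has no effect on the bounds.

Let $Z=\max\{\|u\|_1,\max_\ell\|m_\ell\|_1\}$ and $\mathcal E=\{Z\le\gamma/6\}$. Doob's $L^6$ inequality gives $\mathbb E(6Z/\gamma)^6\le Cd^9v_1^3\le T^{-2}$. Therefore

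$$\mathbb P(\mathcal E^c)\le T^{-2},\qquad\mathbb E[Z\mathbf 1_{\mathcal E^c}]\le T^{-2}. \tag{3}$$

On $\mathcal E^c$ all mean rewards have absolute value at most $\gamma+2Z\le8Z$. So this event contributes at most $16/T$ to $\mathbb ER(T)$.

Modify the environment as follows. If $\|u\|_1>\gamma/6$, use any fixed valid oblivious instance. Otherwise, switch permanently to $m=0$ and $Y=0$ as soon as a center with $\|m_\ell\|_1>\gamma/6$ is proposed. Once $u$ and the auxiliary randomness used between epochs are fixed, Lemma 4.1 shows that this is a valid instance. It agrees with the original environment on $\mathcal E$. Hence some valid instance has expected regret at least $\mathbb ER(T)-16/T$.

It therefore suffices to bound $\mathbb ER(T)$ in the unmodified environment. We may also assume $\mathbb ER(T)\le T^{3/4}$, since both claimed lower bounds are smaller than this.

Call a decoy pull *voluntary* if a regular arm was available. On $\mathcal E$, every regular arm beats every decoy by at least $5\gamma/6-3Z\ge\gamma/3$. Thus

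$$\mathbb E[\text{number of voluntary decoy pulls}]\le3T^{3/4}/\gamma+1/T\le T^{0.8}. \tag{4}$$

## B Proof of the Lower Bound in Theorem 5.1

**Construction.** Use $L$ epochs of $n=\lfloor T/L\rfloor$ rounds. In leftover rounds keep the last center and use $Y=0$. For a small universal $\varepsilon\in(0,1)$, set

$$z_\ell^2=\frac p3\,4^{\ell-L},\qquad v_\ell=\frac{\varepsilon}{nz_\ell^2}\quad(\ell\le L),\qquad v_{L+1}=0 .$$

Draw independent $g_\ell\sim N(0,(v_\ell-v_{\ell+1})I)$ and put $u=\sum_\ell g_\ell$. Epoch $\ell$ uses the center $m_\ell=g_1+\dots+g_{\ell-1}$ and the probe $Y=z_\ell\sigma$.

Given the $g_\ell$, the laws are fixed in advance. The probe condition holds because $3z_\ell^4\le p/3\le pd/12$. By (2) and $L4^{L-1}\le e^{3(L-1)}$,

$$nz_1^2\ \ge\ \tfrac16Tp\,e^{-3(L-1)}\ \ge\ \max\{Tp^K/6,\ T^{0.9}\}. \tag{5}$$

In particular $v_1\le T^{-0.9}$.

**What the learner knows.** Fix a round $t$ of epoch $\ell$. Write $z=z_\ell$, $v=v_\ell$ and $w=u-m_\ell\sim N(0,vI)$. Let $G$ be the sum of $x'x'^\top$ over the arms pulled before round $t$.

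The expected number of rounds with $K$ decoys is $Tp^K$. By (4) and (5),

$$\mathbb E\operatorname{tr}G\le D\big(\tfrac43nz^2+Tp^K+T^{0.8}\big)\le9Dnz^2 .$$

Condition on $g_1,\dots,g_{\ell-1}$, the learner's randomness, and everything observed before the reward of round $t$. The contexts so far were generated independently of $w$. So the posterior of $w$ is Gaussian, with some mean $\hat w$ and covariance $(I/v+G)^{-1}\succeq vI-v^2G$. The law of total variance gives

$$\mathbb E\|\hat w\|^2\le v^2\,\mathbb E\operatorname{tr}G\le9\varepsilon Dv. \tag{6}$$

**Regret in one round.** Let $\mathcal R$ be the set of regular arms, with probes $z\sigma_i$. Let $B'$ be the learner's arm if it is regular, and the first regular arm otherwise. Define

$$r'=z\max_{i\in\mathcal R}\langle\sigma_i,w\rangle-z\langle\sigma_{B'},w\rangle ,$$

with both terms zero if $\mathcal R$ is empty. On $\mathcal E$ the regret of the round is at least $r'$, and always $r'\le4Z$. By (3), the expected regret of the round is at least $\mathbb Er'-4T^{-2}$.

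The current $\sigma_i$ are independent of $\hat w$. By (F4), Cauchy–Schwarz and (6), the subtracted term has expectation at most

$$z\min\{\sqrt{2\log2K},\sqrt D\}\,\mathbb E\|\hat w\|\le6z\sqrt{\varepsilon Dv\kappa}.$$

For the first term, note that its expectation over $w$ is always nonnegative. With probability at least $1/4$ we have $|\mathcal R|\ge\max\{2,K/2\}$. On this event take the first

$$k=\max\big\{2,\ \min\{|\mathcal R|,\lfloor e^{D/16}\rfloor\}\big\}$$

regular arms, so that $\log k\ge c\kappa$. Two uniform sign vectors differ in fewer than $D/4$ places with probability at most $\min\{1/2,e^{-D/8}\}$. So with probability at least $1/2$, the $k$ vectors are pairwise at Euclidean distance at least $\sqrt D$. By (F1), the first term has expectation at least $cz\sqrt{Dv\kappa}$, with $c$ independent of $\varepsilon$.

**Total regret.** For a small enough constant $\varepsilon$, we obtain $\mathbb Er'\ge c\sqrt{d\kappa/n}$. Summing over the $Ln$ rounds gives $\mathbb ER(T)\ge c\sqrt{dT\kappa L}$. Since $L\ge c\Lambda$, this proves the bound. ∎

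## C Proof of the Lower Bound in Theorem 5.2

If $K$ is below a universal constant $K_0$, the bound follows from Theorem 5.1. So assume $K_0\le K\le d$, with $K_0$ large.

**Parameters.** Use $N=\lfloor L\sqrt K\rfloor$ epochs of $n=\lfloor T/N\rfloor$ rounds, and treat leftover rounds as before. Put

$$\tau=K^{-1/2},\qquad M=\lceil D/K\rceil,\qquad h=\Big\lceil\frac{100n}{MK}\Big\rceil,\qquad\varepsilon=2\cdot10^{-4}.$$

Then $D\le MK\le2D$ and $h\le101n/(MK)$.

Call a family of $MK$ vectors $s_j\in\{\pm1\}^D$ *good* if the $2MK$ vectors $\pm s_j$ are distinct and $\sum_js_js_j^\top\preceq C_1DI$. By (F3), we can fix a universal $C_1\ge1$ such that a uniformly random family is good with probability at least $0.99$. Set

$$z_\ell^2=\frac{p}{12C_1}(1+2\tau)^{\ell-N},\qquad\lambda_\ell=202C_1nz_\ell^2,\qquad v_\ell=\frac\tau{\lambda_\ell},\qquad\nu_\ell=\frac{\varepsilon}{\lambda_\ell D}.$$

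Then $M\nu_\ell\le2\varepsilon\tau v_\ell$, and so

$$\frac1{v_\ell-M\nu_\ell}+\lambda_\ell\le\frac{1+2\tau}{v_\ell}=\frac1{v_{\ell+1}}. \tag{7}$$

By (2) and $p\le1/2$, for large $K_0$ and $C_0$,

$$\lambda_1\ge\frac{cTp\,e^{-3(L-1)}}{\sqrt K}\ge\max\{1000\,TKp^K,\ T^{0.9}\}. \tag{8}$$

**Construction.** Draw $u\sim N(0,v_1I)$ and set $m_1=0$. The construction *halts* after the first round in which the sum of $\sigma\sigma^\top$ over all pulled decoys has operator norm above $\lambda_1/4$. After a halt, the center is frozen and $Y=0$.

We build increasing $\sigma$-fields $\mathcal G_\ell$, containing the learner's history before epoch $\ell$, with the following property: if there has been no halt, then

$$u\mid\mathcal G_\ell\sim N(m_\ell,v_\ell I). \tag{9}$$

Suppose (9) holds. Drop the index $\ell$ from $m,z,\lambda,v,\nu$. Consider independent variables

* $g_j\sim N(0,\nu I)$ for $j\in[M]\times[K]$;
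* $I_1,\dots,I_M$, uniform on $[K]$;
* $u'\sim N(0,(v-M\nu)I)$.

The sum $\sum_ag_{(a,I_a)}+u'$ has law $N(0,vI)$. The environment samples these variables conditionally on

$$\sum_{a=1}^Mg_{(a,I_a)}+u'=u-m .$$

By (9), given $\mathcal G_\ell$ they have exactly the independent laws listed above. Call the indices $(a,I_a)$ *planted*, and let $s_j=\operatorname{sign}(g_j)$.

In each round of the epoch, each arm independently draws a uniform index $j$ and a uniform sign $\zeta$. Its probe is $\zeta zs_j$ if the family $(s_j)$ is good and $j$ is *live*, and is $0$ otherwise. Every index starts the epoch live. It is *retired* once regular arms with probe $\pm zs_j$ have been pulled $h$ times.

Given the $g_j$, the live set is a function of the observed history. The probe condition holds because

$$\mathbb E\langle y,Y\rangle^4\le z^4D\cdot\frac{C_1D}{MK}\le\frac{pd}{12}.$$

Let $G$ be the sum of $x'x'^\top$ over the pulls of this epoch, up to and including any halting round. Regular pulls contribute at most $hz^2C_1DI\preceq\lambda I/2$. Decoys contribute at most $(\lambda_1/4+D)I\preceq\lambda I/2$. Hence, always,

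$$G\preceq\lambda I. \tag{10}$$

If the epoch ends without a halt, the environment generates one extra observation $P^{1/2}u+N(0,I)$, where

$$P=\Big(\frac1{v_{\ell+1}}-\frac1{v-M\nu}\Big)I-G .$$

This matrix is positive semidefinite by (7) and (10). Let $\mathcal G_{\ell+1}$ be generated by $\mathcal G_\ell$, all $g_j$ and $I_a$, the history of the epoch, and the extra observation.

Given $\mathcal G_\ell$, the $g_j$ and the $I_a$, the vector $u$ is Gaussian with covariance $(v-M\nu)I$. Within the epoch, contexts and actions depend on $u$ further only through past rewards. So the rewards add precision $G$, and the extra observation adds precision $P$. This proves (9) for $\ell+1$, with $m_{\ell+1}=\mathbb E[u\mid\mathcal G_{\ell+1}]$.

**Halting is unlikely.** Let $A$ be the sum of $\sigma\sigma^\top$ over all arms in all rounds with $K$ decoys. It is a sum of $T$ independent matrices, each with mean $Kp^KI$ and Frobenius norm at most $KD$. Thus $\mathbb E\|A\|\le TKp^K+KD\sqrt T$.

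By (4), voluntary pulls add at most $DT^{0.8}$ to the expected norm. By (8), the total is at most $\lambda_1/400$. Markov's inequality gives $\mathbb P(\text{halt})\le0.01$.

**Few planted indices are retired.** Condition on $\mathcal G_\ell$, with no earlier halt. Let $\mathbb Q$ be the joint law of the $g_j$ and the history of the epoch, stopped at any halt. Let $\mathbb Q_{a,i}$ be the same law given $I_a=i$.

Fix the $g_j$, the vector $u'$ and the other planted indices. Changing $I_a$ from $i$ to $i'$ changes $u$ by $g_{(a,i')}-g_{(a,i)}$ and leaves the rule for generating contexts unchanged. The chain rule for relative entropy, data processing and (10) give

$$\mathrm{KL}(\mathbb Q_{a,i}\,\|\,\mathbb Q_{a,i'})\le\frac\lambda2\,\mathbb E\|g_{(a,i)}-g_{(a,i')}\|^2=\lambda\nu D=\varepsilon .$$

By Pinsker's inequality and averaging over $i'$, each $\mathbb Q_{a,i}$ is within total variation $0.01$ of $\mathbb Q$. At most $n/h$ indices are retired in an epoch. So the expected number of retired planted indices is

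$$\frac1K\sum_{a,i}\mathbb Q_{a,i}\big((a,i)\text{ is retired}\big)\le\frac n{hK}+0.01M\le0.02M .$$

Call $j$ *long* if $\|g_j\|_1\ge D\sqrt\nu/2$. Since $D\ge K_0-1$, Chebyshev's inequality shows that each index is long with probability at least $0.99$. By Markov's inequality, with probability at least $0.94$, at least $M/2$ planted indices are long and stay live throughout the stopped epoch.

**Regret in one round.** Combining these estimates, the following holds at the start of any given round of an epoch with probability at least $0.9$. There has been no halt, the family is good, and at least $M/2$ planted indices are long and live.

Call an arm *excellent* if it is regular and has probe $+zs_j$ for such an index $j$. On the event just described, each arm is independently excellent with probability at least $1/(8K)$. So the round offers an excellent arm with probability at least $0.9(1-e^{-1/8})\ge0.1$.

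Put $w_j=u-m-\mathbf 1\{j\text{ planted}\}\,g_j$, so that

$$\langle s_j,u-m\rangle=\mathbf 1\{j\text{ planted}\}\,\|g_j\|_1+\langle s_j,w_j\rangle .$$

We discard three kinds of rounds.

1. The learner pulls a regular arm whose probe is nonzero and has a planted index. There are at most $Mh\le101n/K$ such rounds per epoch.
2. The learner pulls a decoy voluntarily. By (4), there are at most $T^{0.8}$ such rounds in expectation.
3. One of the $K$ drawn indices has $|\langle s_j,w_j\rangle|>D\sqrt\nu/8$. Given $\mathcal G_\ell$ and the $I_a$, the vector $w_j$ is centered Gaussian with covariance at most $vI$, and is independent of $s_j$. The indices are drawn independently of these vectors. So a round is of this kind with probability at most
$$2K\exp\Big(-\frac{D\nu}{128v}\Big)=2K\exp\Big(-\frac{\varepsilon\sqrt K}{128}\Big).$$

For large $K_0$ and $C_0$, at least $0.05Nn$ rounds with an excellent arm remain in expectation. In each of them, the excellent arm has mean at least $\gamma\bar x+3zD\sqrt\nu/8$. The pulled arm has mean at most $\gamma\bar x+zD\sqrt\nu/8$. The regret of the round is therefore at least

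$$\frac{zD\sqrt\nu}4=\frac14\sqrt{\frac{\varepsilon D}{202C_1n}} .$$

**Total regret.** Regret is nonnegative in all other rounds. Hence

$$\mathbb ER(T)\ge cN\sqrt{dn}\ge c\sqrt{dTN}\ge cK^{1/4}\sqrt{dT\Lambda}.\qquad∎$$

## D Proof of the Upper Bound in Theorem 5.1

**Estimation error.** The layer that stores a sample is chosen before the reward is seen. We may therefore generate the noise of each layer from its own i.i.d. Gaussian sequence. The contexts are oblivious, so we may condition on all contexts and labels.

Whether a round is stored in layer $j$, and which arm is then played, depends only on the matrices $V_l$ with $l\ge j$ and the estimates $\hat\theta_l$ with $l>j$. By induction on time, the vectors stored in layer $j$ are determined by the noise sequences of the layers above $j$. They are thus independent of the noise of layer $j$.

Fix a round $t$ and define, over the nonzero contexts,

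$$Z_j=\max_i\frac{|\langle\beta_{i,t},\hat\theta_j-\theta^*\rangle|}{\|\beta_{i,t}\|_{V_j^{-1}}},$$

with $Z_j=0$ if there are none. We have $\hat\theta_j-\theta^*=V_j^{-1}(\sum X\xi-\theta^*)$. Given the higher layers, $V_j^{-1/2}\sum X\xi$ is centered Gaussian with covariance at most $I$.

So $Z_j$ is at most 1 plus a 1-Lipschitz function of the noise of layer $j$. That function has mean at most $\min\{\sqrt d,\sqrt{2\log2K}\}\le2\sqrt\kappa$. By (F2), $\mathbb E(Z_j-\alpha_j)_+\le2e^{-2j}$. With $\delta_j=2b_{t,j}(Z_j-\alpha_j)_+$, we get

$$\mathbb E\sum_j\delta_j\le C\sqrt{\Gamma/t}. \tag{11}$$

**Regret in one round.** Suppose the round passes layer $j$ without stopping. All estimates on $\mathcal A$ then have error at most $Z_jb_{t,j}$.

If the best arm of $\mathcal A$ is deleted, the arm with the largest estimate has mean at most $\delta_j$ below it. So the best mean in $\mathcal A$ falls by at most $\delta_j$. Also, every survivor is within $4\alpha_jb_{t,j}+\delta_j$ of the best mean before the deletion.

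Say that a round with no stop stops at layer $-1$. A round that stops at layer $j$ has regret at most

$$4\alpha_{j+1}b_{t,j+1}+\sum_l\delta_l. \tag{12}$$

For $j=J$ this holds because $b_{t,J}\ge1$ and the regret of a round is at most 2.

**Number of stops.** Consider a block $(n,\min\{2n,T\}]$ and a layer $j\ge0$. At the end of the block, $\log\det V_j\le d\log(1+2n/d)$. Apply Lemma 6.1 with $\pi=4^{-j-1}$, and then (1). The expected increase of $\log\det V_j$ during the block is at most $C(1+j)\Gamma$.

Each unlabelled stop at layer $j$ increases $\log\det V_j$ by at least $b_{t,j}^2/2\ge4^j\Gamma/(4n)$. So the expected number of these stops is at most $Cn(1+j)4^{-j}$.

If a labelled round stops at $j$ because of a large width, it would also have stopped there with no label. The label is independent of the past and of the contexts, and is absent with probability at least $2/3$. Including these stops therefore multiplies the bound by at most $3/2$. Stops caused by the label itself number at most $n4^{-j}$ in expectation.

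**Total regret.** At most $n$ rounds of the block stop at layer $-1$. By (11) and (12), the expected regret of the block is at most

$$C\sqrt{n\Gamma}\Big(\alpha_0+\sum_{j\ge0}(1+j)2^{-j}\alpha_{j+1}\Big)\le C\sqrt{n\Gamma\kappa}.$$

Summing over $n=1,2,4,\dots$ gives $C\sqrt{T\Gamma\kappa}=C\sqrt{dT\kappa\Lambda}$. ∎

## E Proof of the Upper Bound in Theorem 5.2

It suffices to show that each block has expected regret at most $CQ^{1/4}\sqrt{n\Gamma}$. If $n<4\Gamma\sqrt Q$, this follows from the trivial bound $2n$. Otherwise $r\le1$ and $\eta K=\sqrt{rQ}\le1/2$, so Algorithm 2 is well defined.

For $W\succ0$, fixed vectors $S,x$, and $\xi\sim N(0,1)$, we have

$$\mathbb E\|S+x\xi\|^2_{(W+xx^\top)^{-1}}\le\|S\|^2_{W^{-1}}+\log\frac{\det(W+xx^\top)}{\det W}. \tag{13}$$

Indeed, the cross term has mean zero. With $a=\|x\|^2_{W^{-1}}$, the noise term has mean $a/(1+a)\le\log(1+a)$.

**Start of the block.** Let $\Delta=d\log((2+2n/d)/\lambda)$. By (1), $\Delta\le C\Gamma$. Put $S=\sum_{t\le n}X_t\xi_t$. Iterating (13) from $\lambda I$, and using $\log\det H\le d\log(2+2n/d)$, gives $\mathbb E\|S\|^2_{H^{-1}}\le\Delta$.

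The ridge estimate $\hat\theta=V^{-1}\sum_{t\le n}X_ty_t$ satisfies $\|\hat\theta-\theta^*\|_U^2=\|S-\theta^*\|^2_{H^{-1}}$. Projection onto the unit ball does not increase this distance. Hence, for the initial matrix $W=I+U$,

$$\mathbb E\|\phi_0-\theta^*\|_W^2\le6+2\Delta\le C\Gamma. \tag{14}$$

Since $U\preceq V$, the final matrix of the block has log-determinant at most $d\log(2+2n/d)$. The initial matrix has log-determinant at least $2\log\det V-\log\det H$. Lemma 6.1 gives $\mathbb E\log\det V\ge d\log\lambda$. Therefore

$$\mathbb E[\text{increase of }\log\det W\text{ during the block}]\le2\Delta\le C\Gamma. \tag{15}$$

**A good particle.** Write $\mu_i=\langle\beta_i,\theta^*\rangle$ and $f_i=\mu_i+b_i\in[-1,3]$, and let $i^*$ be the best arm. All sums without an index below run over the rounds of the block.

We follow one particle $\phi$, with recommendation $a$. At a split, we follow child $i^*$ if $\mu_{i^*}>f_a$. Otherwise we follow child $a$, which equals its parent. Let $\Phi=\|\phi-\theta^*\|_W^2$.

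If $\mu_{i^*}>f_a$, then $b_a<2$, and so $b_a=2s\omega_a$. The definition of $a$ gives $\langle\beta_{i^*}-\beta_a,\phi\rangle\le s(\omega_a-\omega_{i^*})$. A split then changes $\Phi$ by at most

$$-2s(\mu_{i^*}-\mu_a)+2s^2(\omega_a-\omega_{i^*})+2s^2(\omega_a+\omega_{i^*})=-2s(\mu_{i^*}-f_a).$$

So step 4 lowers $\Phi$ by at least $2sr(\mu_{i^*}-f_a)_+$ in conditional expectation.

Step 5 adds $X\xi$ to $W(\phi-\theta^*)$. By (13), it raises $\Phi$ in expectation by at most the increase of $\log\det W$. Since $\Phi\ge0$ and $sr=\sqrt r$, (14) and (15) give

$$\mathbb E\sum(\mu_{i^*}-f_a)\le C\Gamma/\sqrt r. \tag{16}$$

**Competing with that particle.** Let $g=y+b_B$. In one round, the logarithm of the total weight grows by at most $P_B(e^{\eta g/\tilde P_B}-1)$. Use $e^x-1\le x+x^2e^{|x|}$, the bound $\tilde P_i\ge\max\{\eta,P_i/2\}$, and $\mathbb E[g^2e^{|g|}\mid B]\le C$. The conditional expected growth is then at most

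$$\eta\sum_iP_if_i+C\eta^2K\le\eta\sum_i\tilde P_if_i+C\eta^2K .$$

The recommendation $a$ of our particle is determined before $B$ is drawn. Its final log-weight therefore has expectation at least $\eta\,\mathbb E\sum f_a-rn\log K$. Its weight never exceeds the total weight, so

$$\mathbb E\sum(f_a-f_B)\le\frac{rn\log K}\eta+C\eta Kn\le Cn\sqrt{rQ}. \tag{17}$$

**Total regret.** Since $W\succeq I$, we have $\omega_B\le1$ and $b_B\le4s\log(1+\omega_B)$. By (15),

$$\mathbb E\sum b_B\le C\Gamma/\sqrt r. \tag{18}$$

The regret of a round equals $(\mu_{i^*}-f_a)+(f_a-f_B)+b_B$. Adding (16), (17) and (18) bounds the expected regret of the block by

$$C\big(\Gamma/\sqrt r+n\sqrt{rQ}\big)\le CQ^{1/4}\sqrt{n\Gamma}.$$

Summing over blocks gives $C(K\log K)^{1/4}\sqrt{dT\Lambda}$. ∎
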